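# NO CLONING IN STATE-SPACE MODELS: THE WIDTH AND DEPTH COST OF QUANTUM-CHANNEL TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective state-space models (SSMs) stay stable by drawing their transitions from a constrained family. Quantum channels were recently proposed as one family that covers finite automata, continuous rotations and noise. We ask whether channels can stand in for every stable linear recurrence, and show that in the worst case they do hardly better than a grid. Simulating an $n$-dimensional stable recurrence for $T$ steps, to constant error with an affine readout of polynomial norm, can require qudit dimension $T^{n/2-O(\sqrt n)}$. A classical Markov chain with $O(T^{(n-1)/2})$ states always suffices. The hard instances are programs that rotate and copy unit vectors, and the bound holds for random programs. No fixed depth removes the obstruction. With arbitrary width and arbitrary continuous maps between layers, tracking programs on $m$ variables at all lengths takes exactly $m$ channel layers, although one stable linear layer solves the task. The depth lower bound also covers state-invariant layers bounded in the spectral or $\ell_1$ norm.

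## 1 INTRODUCTION

What a selective SSM can track depends on which transitions it may select (Merrill et al., 2024). Unconstrained products of matrices can diverge, so architectures restrict transitions to a family that is stable by construction. Examples are diagonal contractions (Gu & Dao, 2024), products of Householder matrices (Siems et al., 2025), and column-one-hot matrices with complex weights (Terzić et al., 2025).

CPTP-SSM (Anonymous, 2027) uses density matrices as states and quantum channels as transitions. One head can emulate any finite automaton or follow a compact Lie group, and the family is closed under averaging. That work notes that its geometric requirements do not single out channels. This raises a basic question: once a recurrence is required to be stable, is anything more lost by requiring it to be a channel? If not, the search for stable transition families would be over.

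We show that a great deal is lost, and that the cause is the assignment $x\leftarrow y$ between continuous variables. A linear recurrence can copy a vector, rotate the copy, and decide later which version to keep. None of this threatens stability. A channel must make the relative rotation readable from its memory to high precision, which forces that memory to be large.

We determine the cost in width and in depth. For width, the worst-case qudit dimension is $T^{n/2-O(\sqrt n)}$, so the leading term of the exponent is that of classical discretization. For $m$ planar variables the exponent is exactly $(m-1)/2$. For depth, $m$ variables take exactly $m$ layers, and with fewer layers the worst-case error is no better than that of predicting zero. Thus tracking every finite automaton and every rotation group does not imply tracking their simplest combination.

## 2 BACKGROUND

### 2.1 Stable State-Space Models

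An *$n$-dimensional stable recurrence* has a compact convex state set $K\subset\mathbb R^n$ with nonempty interior and an initial state $x_0\in K$. Each token $u$ selects an affine map $F_u\colon K\to K$, and

$$x_t=F_{u_t}(x_{t-1}),\qquad y_t=f(x_t).$$

Here $f$ is affine and maps $K$ into a Euclidean unit ball. This is the state invariance of Anonymous (2027), after taking a convex hull. The linear part of every $F_u$ is non-expansive in the norm with unit ball $K-K$. All selectors are Borel, and all arithmetic is exact.

### 2.2 State Tracking with Constrained Transitions

Known depth hierarchies for state tracking come largely from group structure. Diagonal stacks track solvable groups, with depth governed by derived length (Shakerinava et al., 2026). Rochau (2027) characterizes the finite groups decided by continuous stacks with prescribed block sizes. Such results place no limit on channels of unrestricted dimension, since one head already emulates every finite automaton. Our lower bounds hold even when all rotations commute.

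### 2.3 Quantum Channels and Their Limits

A channel $\Phi$ is a completely positive trace-preserving (CPTP) map on $d\times d$ matrices. Its dual is defined by $\operatorname{Tr}(\Phi^*[X]Y)=\operatorname{Tr}(X\Phi[Y])$. We use three standard facts (Paulsen, 2002):

- $\Phi$ contracts the trace norm, and $\Phi^*$ contracts the operator norm.
- $\Phi^*[X]=V^\dagger(X\otimes I)V$ for an isometry $V$ (Stinespring).
- $\Phi^*[X]^2\preceq\Phi^*[X^2]$ for Hermitian $X$ (Kadison–Schwarz).

For a tuple $A=(A^1,\dots,A^k)$ of Hermitian matrices, write $v\cdot A=\sum_i v_iA^i$ and $(gA)^i=\sum_l g_{il}A^l$. For a density matrix $\sigma$, put

$$\|A\|=\max_{|v|=1}\|v\cdot A\|,\qquad \|A\|_\sigma^2=\sum_i\operatorname{Tr}\sigma(A^i)^2 .$$

Both quantities are invariant under orthogonal $g$. The second is a seminorm, and we also use it for single matrices.

Fanizza et al. (2022) constructed stochastic processes with finite linear memory and no finite-dimensional quantum realization. Their obstruction concerns exact realization. The no-programming theorem (Nielsen & Chuang, 1997) has sharp approximate versions (Yang et al., 2020), which assume that a prescribed gate is implemented accurately in one use. We assume only constant accuracy of a classical output after many steps, with no condition on how the state is encoded.

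## 3 METHOD

### 3.1 State Tracking with Assignments

**Definition 1 (Assignment task).** *Fix $m,k\ge2$. The state consists of unit vectors $x^1,\dots,x^m\in\mathbb R^k$, all initially $e_1$. A token $(i,j,g)$ with $g\in SO(k)$ executes*

$$x^i\leftarrow g\,x^j .$$

*The case $i=j$ is allowed. A program is a sequence of tokens, and the output is $x^1$.*

A *random round* draws independent Haar rotations $g_2,\dots,g_m$ and an independent uniform index $J\in\{1,\dots,m\}$. It executes $x^j\leftarrow g_jx^1$ for $j=2,\dots,m$, and then $x^1\leftarrow x^J$. With $g_1=I$, the round multiplies the output by $g_J$. Different rounds are independent.

**Proposition 1 (Stability of assignments).** *The assignment task is an $mk$-dimensional stable recurrence. One channel head tracks it exactly if the rotations lie in a finite group, or if every token has $i=j$.*

### 3.2 Heads and Stacks

**Definition 2 (Head).** *A head of dimension $d$ has an initial density matrix $\rho_0$, updates $\rho_t=\Phi_{u_t}[\rho_{t-1}]$ by channels of any Kraus rank, and outputs $\hat y_t=\operatorname{Tr}(\rho_tO)$ for a Hermitian tuple $O$. Its gain is $\|O\|$.*

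Let $Q(n,T)$ be the least $d$ such that every $n$-dimensional stable recurrence is approximated within $1/2$, on all inputs of length at most $T$, by a head of dimension $d$ and gain at most $T$. Some gain bound is necessary, since otherwise a head could damp the state at every step and undo the damping in its readout.

For depth we allow a wider class of layers and any continuous readout.

**Definition 3 (Stack).** *A channel-type layer has a compact convex state set $K\subset\mathbb R^p$ with nonempty interior, and a fixed linear injection $\iota$ of $\mathbb R^p$ into the Hermitian matrices of some size. Its admissible transitions are the affine self-maps of $K$ whose linear part $M$ satisfies $\iota M=\Phi\iota$ for some channel $\Phi$.*

*In a stack, each layer selects an admissible transition from the token and the previous states of the lower layers. The output is a function of the token and all current states. For each token, these functions are continuous in the states.*

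Selectors may also use the current states of lower layers, since those are continuous functions of the previous ones.

**Proposition 2 (Scope).** *Every multi-head CPTP layer is channel-type. So is every state-invariant affine layer whose real or complex linear parts all have spectral norm at most one, or all have $\ell_1$ operator norm at most one.*

This covers state-invariant layers with the transitions of Mamba, DeltaProduct and PD-SSM, including their offsets.

### 3.3 Width and Depth

We now state the main results, which Table 1 summarizes. Appendix A contains the proofs.

| Task | Dimension of a stable recurrence | Head dimension, length $T$ | Channel layers, all lengths |
|---|---|---|---|
| Assignments in $\mathbb R^2$ | $2m$ | $T^{(m-1)/2+o(1)}$ | exactly $m$ |
| Assignments in $\mathbb R^k$ | $mk$ | at least $T^{(m-1)(k-1)/2-o(1)}$ | exactly $m$ |
| Worst case | $n$ | $T^{n/2-O(\sqrt n)}$ | at least $\lfloor n/2\rfloor$ |

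Table 1: **The cost of channel transitions.** The parameters $m,k,n$ are fixed as $T$ grows.

**Theorem 1 (Width).** *For every $n\ge4$ and all sufficiently large $T$,*

$$T^{\,n/2-2\sqrt n}\;\le\;Q(n,T)\;\le\;C_n\,T^{(n-1)/2}.$$

*The upper bound is attained by a classical Markov chain with gain at most one. For the assignment task with $k=2$, the least head dimension at the same error and gain is $T^{(m-1)/2+o(1)}$.*

Both lower bounds follow from an average-case statement that needs only weak correlation with the target.

**Theorem 2 (Random programs).** *Let $N=(m-1)(k-1)$. Suppose that after $\tau$ random rounds a head of dimension $d$ with $O\ne0$ satisfies*

$$\mathbb E\langle y,\hat y\rangle\ge e^{-\Gamma}\|O\|.$$

*Put $\tau_*=\tau/(1+\Gamma)$. There is $C=C(m,k)$ such that, whenever $\tau_*\ge C$,*

$$d\ge\tau_*^{N/2}\exp\big(-C\sqrt{\log\tau_*}\big).$$

For example, four directions in $\mathbb R^3$ form a twelve-dimensional stable recurrence but need qudit dimension at least $T^{3-o(1)}$. The exponent is unchanged if the gain is as large as $\exp(T^{o(1)})$.

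The proof finds one round in which the head adds almost no variance to its prediction. In that round, $N$ parameters of the pending rotations can be read from the memory, digit by digit, to precision $\tau_*^{-1/2+o(1)}$.

**Corollary 1 (Many heads).** *Theorem 2 holds for the largest head of a layer with readout $\sum_h\operatorname{Tr}(\rho^{(h)}O_h)$, with $\sum_h\|O_h\|$ in place of $\|O\|$. For any fixed CPTP layer with any continuous readout of its state, $\mathbb E\langle y,\hat y\rangle\to0$ as $\tau\to\infty$.*

**Theorem 3 (Depth).** *For all $m,k\ge2$, a stack of $m$ CPTP layers tracks the assignment task exactly at all lengths. Every stack of fewer than $m$ channel-type layers, of any widths, satisfies*

$$\sup_{\text{programs}}|\hat y-y|\ge1 .$$

*The lower bound holds over a finite alphabet consisting of the copies $x^i\leftarrow x^j$ and one irrational planar rotation of $x^1$.*

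The proof constructs limits of programs that rotate a variable while leaving no record of the angle in the first $\ell$ layers. Each additional variable hides the angle from one more layer.

**Where the obstruction comes from.** Complete positivity alone permits assignments. Store

$$X=\bigoplus_j\big(|x^j\rangle\langle0|+|0\rangle\langle x^j|\big)$$

on $\mathbb C^m\otimes\mathbb C^{1+k}$. The token $(i,j,g)$ acts as $X\mapsto\sum_lK_lXK_l^\dagger$, where $K_i=|i\rangle\langle j|\otimes(1\oplus g)$ and $K_l=|l\rangle\langle l|\otimes I$ for $l\ne i$. These operators satisfy $\sum_lK_lK_l^\dagger=I$, so the map preserves the operator-norm ball. Normalizing the Kraus operators on the other side therefore gives a stable layer that solves this task with matrices of size $m(k+1)$.

## 4 CONCLUSION

Quantum channels are not a universal family of stable transitions. With an affine readout, their worst-case dimension has the same leading exponent as classical discretization. With continuous maps between layers, they need one layer for each continuous variable that a program may copy. Assignment is therefore a separate test for a transition family, alongside permutation, merge, rotation and mixing.

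**Limitations and future work.** The exponents in Theorem 1 differ by $O(\sqrt n)$, and the rate is proved only for affine readouts. Theorem 3 is a worst-case statement and gives no explicit failure length. A short convolution counts there as a layer of its own. We do not know whether some depth depending only on $n$ suffices for every $n$-dimensional stable recurrence. We make no claims about training.

## A PROOFS

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Every token is a linear map that preserves the product of $m$ unit balls. If the rotations lie in a finite group, finitely many states are reachable. The resulting automaton, with transition function $\delta$, is realized by the Kraus operators $|\delta(q,u)\rangle\langle q|$. If $i=j$ always, store $(|0\rangle+|x^1\rangle)/\sqrt2$, apply $1\oplus g$ when $i=1$, and read out with $O^l=|l\rangle\langle0|+|0\rangle\langle l|$. □

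*Proof of Proposition 2.* **Channels.** Let $\iota$ send Bloch coordinates to the corresponding traceless Hermitian matrix. For several heads, use a block-diagonal sum and apply each channel to its block.

**Spectral norm.** Put $\iota(x)=|x\rangle\langle0|+|0\rangle\langle x|$ on $\mathbb C\oplus\mathbb C^p$. Use the Kraus operators $1\oplus M$ and $|0\rangle\langle i|(I-M^\dagger M)^{1/2}$ for $1\le i\le p$. The latter are extended by zero on $|0\rangle$, so they contribute nothing on the image of $\iota$.

**$\ell_1$ norm.** Let $\iota(x)$ be $\operatorname{diag}(x)\otimes|1\rangle\langle0|$ plus its adjoint, on $\mathbb C^p\otimes\mathbb C^2$. Use the Kraus operators

$$\sqrt{|M_{ij}|}\;|i\rangle\langle j|\otimes\operatorname{diag}\big(1,M_{ij}/|M_{ij}|\big)\qquad(M_{ij}\ne0),$$

together with $(1-\sum_i|M_{ij}|)^{1/2}|j\rangle\langle j|\otimes|c\rangle\langle c|$ for all $j$ and $c\in\{0,1\}$. The second group contributes nothing on the image of $\iota$, and the first gives $\iota(Mx)$. □

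### A.2 Proof of Theorem 2

In this subsection $C$ denotes constants depending only on $m$ and $k$, and time counts rounds. Write $g=(g_2,\dots,g_m)$. The channel of a round factors as $\Psi_J\Phi_g$, where $\Phi_g$ covers the first $m-1$ tokens.

**Lemma 1 (One accurate round).** *Assume the correlation bound of Theorem 2. Let $0<w\le1$ satisfy $w^2\tau_*\ge2$, and put $\eta=(w^2\tau_*)^{-1/2}$. There are Hermitian tuples $B_1,\dots,B_m$ of norm at most one, and a random pair $(y,\rho)$ of a unit vector and a state, independent of $g$, such that $\sigma=\Phi_g[\rho]$ satisfies*

$$\mathbb E\sum_{j=2}^m\|B_j-g_jB_1\|_\sigma^2\le C\eta^2,\qquad \mathbb E\|I-y\cdot B_1\|_\sigma^2\le Cw^2. \tag{1}$$

*Proof.* Define tuples backward in time by

$$A_\tau=O,\qquad A_{t-1}=\mathbb E_{g,J}\big[g_J^{-1}\,\Phi_g^*\Psi_J^*[A_t]\big].$$

For every unit vector $y$ and state $\rho$,

$$\mathbb E_{g,J}\operatorname{Tr}\big(\Psi_J\Phi_g[\rho]\;(g_Jy)\cdot A_t\big)=\operatorname{Tr}\rho\,(y\cdot A_{t-1}). \tag{2}$$

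Iterating (2) gives $\|A_0\|\ge e^{-\Gamma}\|A_\tau\|$. Contractivity gives $\|A_{t-1}\|\le\|A_t\|$.

**A window of nearly constant norm.** Let $P=\lceil(1+\Gamma)/w^2\rceil$ and $S=\lfloor\tau/P\rfloor$, so that $S\ge w^2\tau_*/4$. Among $P$ consecutive windows of length $S$, some window $[t_0,t_0+S]$ has

$$\|A_{t_0}\|\ge e^{-w^2}\|A_{t_0+S}\|.$$

Rescale $O$ so that $\|A_{t_0+S}\|=1$. Choose a unit vector $y_{t_0}$ and a state $\rho_{t_0}$ with $\operatorname{Tr}\rho_{t_0}(y_{t_0}\cdot A_{t_0})=\|A_{t_0}\|$. This pair need not be reachable. Evolve it through fresh random rounds. By (2), throughout the window,

$$\mathbb E\operatorname{Tr}\rho_t(y_t\cdot A_t)\ge1-w^2. \tag{3}$$

**A round that adds little variance.** On the window, the numbers $q_t=\mathbb E\|A_t\|_{\rho_t}^2$ lie in $[0,k]$. Hence some $t\in(t_0,t_0+S]$ has $q_t-q_{t-1}\le k/S$. Put $B_j=\Psi_j^*[A_t]$ and $(y,\rho)=(y_{t-1},\rho_{t-1})$. Let $V_g$ be a Stinespring isometry of $\Phi_g$. Then

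$$\mathbb E\sum_i\Big\|\big((g_J^{-1}B_J)^i\otimes I\big)V_g\sqrt\rho-V_gA_{t-1}^i\sqrt\rho\Big\|_F^2=\mathbb E\|B_J\|_\sigma^2-q_{t-1}\le\frac kS. \tag{4}$$

For the equality, expand the square. The two square terms give $\mathbb E\|B_J\|_\sigma^2$ and $q_{t-1}$. Since $(g,J)$ is independent of $\rho$, the definition of $A_{t-1}$ makes the cross term $-2q_{t-1}$. For the inequality, Kadison–Schwarz gives $\mathbb E\|B_J\|_\sigma^2\le q_t$.

The term $V_gA_{t-1}^i\sqrt\rho$ does not depend on $J$, and each value of $J$ has probability $1/m$. Comparing $J=j$ with $J=1$ in (4) gives

$$\mathbb E\|g_j^{-1}B_j-B_1\|_\sigma^2\le4mk/S.$$

By rotation invariance this proves the first bound in (1).

Finally, (3) says that $\mathbb E\operatorname{Tr}\sigma(I-(g_Jy)\cdot B_J)\le w^2$. The integrand is nonnegative, so $\mathbb E\operatorname{Tr}\sigma(I-y\cdot B_1)\le mw^2$. Since $0\preceq I-y\cdot B_1\preceq2I$, the second bound follows. □

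**Lemma 2 (Reading the rotations).** *Let $b$ be a positive multiple of three, and suppose that the conclusion of Lemma 1 holds with $w=b^{-2}$. There is $c_0=c_0(m,k)>0$ such that every integer $\nu\ge1$ with $\eta\le b^{-\nu-3}$ and $\nu\le c_0b$ satisfies*

$$d\ge\tfrac14(b/3)^{N\nu}.$$

*Proof.* **A codebook.** Let $r_l=b^{-l-2}$. Let $\mathcal C\subset\mathbb R^N$ consist of the vectors with coordinates

$$s^a=\sum_{l=1}^\nu c_l^ar_l,\qquad c_l^a\in\{0,3,\dots,b-3\}.$$

Then $|\mathcal C|=(b/3)^{N\nu}$, and all coordinates lie in $[0,w)$. Write $s=(s_2,\dots,s_m)$ with $s_j\in\mathbb R^{k-1}$, and index coordinates by $a=(j,i)$.

Given $y$, choose measurably an orthonormal basis whose last vector is $y$, and write all tuples in this basis. For $v\in y^\perp\cong\mathbb R^{k-1}$, put

$$\Omega(v)=vy^\top-yv^\top,\qquad \gamma(v)=\exp\Omega(v).$$

By Haar invariance we may generate $g_j=g_j'\gamma(s_j)$, where the $g_j'$ are Haar, $s$ is uniform on $\mathcal C$, and these are independent of each other and of $(y,\rho)$.

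By averaging, fix $(y,\rho,g')$ such that both bounds in (1), with doubled constants, hold in expectation over $s$ alone. Put $B_j'=g_j'^{-1}B_j$ and write $\sigma_s$ for $\sigma$. Then

$$\mathbb E_s\|B_j'-\gamma(s_j)B_1\|_{\sigma_s}\le C\eta,\qquad \mathbb E_s\|B_1^k-I\|_{\sigma_s}\le Cw. \tag{5}$$

**An observable for the next digit.** Fix a level $l$. Let $\hat s$ retain the digits of $s$ at levels $1,\dots,l-1$, and put $\delta=s-\hat s$. Then

$$c_l^ar_l\le\delta^a<(c_l^a+1)r_l,\qquad |\delta|\le Cbr_l. \tag{6}$$

For $a=(j,i)$ define the Hermitian matrix

$$H^a(\hat s)=\big(B_j'-\gamma(\hat s_j)B_1\big)^i .$$

It depends only on the earlier digits. The exponential series gives

$$\gamma(s_j)-\gamma(\hat s_j)=\Omega(\delta_j)+R,\qquad\|R\|\le Cw|\delta|.$$

Since $i<k$, we have $(\Omega(\delta_j)B_1)^i=\delta^aB_1^k$. Therefore

$$H^a(\hat s)-\delta^aI=\big(B_j'-\gamma(s_j)B_1\big)^i+\delta^a(B_1^k-I)+(RB_1)^i .$$

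Using (5), (6), $\|B_1\|\le1$ and $\eta\le r_l/b$, we obtain

$$\mathbb E_s\|H^a(\hat s)-\delta^aI\|_{\sigma_s}\le C(\eta+wbr_l)\le Cr_l/b. \tag{7}$$

**Sequential decoding.** For $l=1,\dots,\nu$ and each $a$ in turn, measure $H^a(\hat s)$, with $\hat s$ formed from the digits already decoded. Use the spectral projectors of the disjoint intervals $[(c-1)r_l,(c+2)r_l)$, one for each digit $c$. The remaining projector means failure.

For a given $s$, let $\Pi_1,\dots,\Pi_{N\nu}$ be the projectors along the correct branch. By (6), $\delta^a$ is at distance at least $r_l$ from the complement of its interval. The corresponding projector therefore satisfies

$$\|(I-\Pi)\sqrt{\sigma_s}\|_F\le\|H^a(\hat s)-\delta^aI\|_{\sigma_s}/r_l .$$

The projectors need not commute, but

$$I-\Pi_{N\nu}\cdots\Pi_1=\sum_h\Pi_{N\nu}\cdots\Pi_{h+1}(I-\Pi_h).$$

Together with (7), this gives

$$\mathbb E_s\|\Pi_{N\nu}\cdots\Pi_1\sqrt{\sigma_s}\|_F\ge1-CN\nu/b\ge\tfrac12$$

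when $c_0$ is small enough. By Jensen's inequality the procedure recovers $s$ with probability at least $1/4$.

The procedure is a measurement on $\mathbb C^d$ with effects $M_s\succeq0$ and $\sum_sM_s\preceq I$. Its success probability is at most $|\mathcal C|^{-1}\sum_s\operatorname{Tr}M_s\le d/|\mathcal C|$. □

*Proof of Theorem 2.* Take $b=3\lceil\exp\sqrt{\log\tau_*}\rceil$ and $w=b^{-2}$, so that $\eta=b^2/\sqrt{\tau_*}$. Let $\nu$ be the largest integer with $b^{\nu+5}\le\sqrt{\tau_*}$. For large $\tau_*$ we have $1\le\nu\le\sqrt{\log\tau_*}$, and the hypotheses of both lemmas hold. Hence

$$d\ge\frac14\left(\frac{\sqrt{\tau_*}}{b^6\,3^\nu}\right)^N\ge\tau_*^{N/2}\exp\big(-C\sqrt{\log\tau_*}\big).\qquad\square$$

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* **Lower bounds.** The target of the assignment task is a unit vector, so error at most $1/2$ implies $\langle y,\hat y\rangle\ge1/2$. Theorem 2 with $\tau=\lfloor T/m\rfloor$ and $\Gamma=\log(2T)$ gives

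$$d\ge T^{(m-1)(k-1)/2-o(1)}.$$

Given $n\ge4$, take $m=\lfloor\sqrt n\rfloor$ and $k=\lfloor n/m\rfloor$, and pad the recurrence with idle coordinates. Then $mk\ge n-m+1$ and $k\le m+2$, so $(m-1)(k-1)\ge n-3\sqrt n$. This proves the lower bound on $Q(n,T)$.

**General upper bound.** Bronshtein & Ivanov (1975) show that a convex body in the unit ball of $\mathbb R^n$ is within Hausdorff distance $\delta$ of a polytope with $O_n(\delta^{-(n-1)/2})$ vertices. Put $K$ in John position, so that it contains the unit ball and lies in the ball of radius $n$. Moving the vertices into $K$ and adjusting constants gives a polytope $P$ with at most $C_n\delta^{-(n-1)/2}$ vertices and

$$(1-\delta)K\subset P\subset K.$$

Run a Markov chain on the vertices. On token $u$, move from $v$ to a random vertex with mean $(1-\delta)F_u(v)$, using barycentric coordinates in a fixed triangulation. Start with mean $(1-\delta)x_0$. The mean state obeys $\tilde x_t=(1-\delta)F_{u_t}(\tilde x_{t-1})$.

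In the norm with unit ball $K-K$, the transitions are non-expansive, points of $K$ have norm at most one, and $f$ is 2-Lipschitz. Hence $|f(\tilde x_t)-f(x_t)|\le2\delta(t+1)$. Take $\delta=1/(4T+4)$. The chain is a head with diagonal states, and the readout $O=\operatorname{diag}(f(v))_v$ has gain at most one.

**Planar upper bound.** Identify $\mathbb R^2$ with $\mathbb C$. Let $q=\lceil\pi\sqrt T\rceil$ and $\kappa=\cos(\pi/q)$. The convex hull of the $q$-th roots of unity contains the disc of radius $\kappa$. Replace each rotation $g$ by an independent random root with mean $\kappa g$.

In the rounded program, the ratios $\tilde x^j/\tilde x^1$ form an automaton with $q^{m-1}$ states. Each rounded token multiplies $\tilde x^1$ by a root determined by that token and the automaton state. Store the automaton classically, store $\tilde x^1$ in the qubit $(|0\rangle+\tilde x^1|1\rangle)/\sqrt2$, and average each channel over the rounding.

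This head has dimension $2q^{m-1}$. The first two Pauli observables have gain one and return $\mathbb E\tilde x^1$. The true value $x^1$ is a product of $t'\le T$ rotations from distinct steps, selected by the indices of the tokens. Thus $\mathbb E\tilde x^1=\kappa^{t'}x^1$, and $1-\kappa^T\le T\pi^2/(2q^2)\le1/2$. □

*Proof of Corollary 1.* Correlations add over heads. Some head therefore has a ratio of correlation to gain at least that of the layer, which proves the first claim.

For a fixed head, Theorem 2 applied to $\pm O$ shows that the correlation tends to zero. A polynomial in the head states is a linear function of a tensor product of copies of those states, and that product is itself a head. Continuous readouts are uniform limits of polynomials, which proves the second claim. □

### A.4 Proof of Theorem 3: Lower Bound

Identify the unit circle $\mathbb T$ with the rotations of the $(e_1,e_2)$ plane. We use two standard results.

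- Every compact topological semigroup $\mathcal S$ contains an idempotent $\bar e$ for which $\bar e\mathcal S\bar e$ is a compact topological group (Hofmann & Mostert, 1966).
- If a compact group has a faithful finite-dimensional real representation $W$, every irreducible complex representation occurs in some tensor power of $W_{\mathbb C}$ (Bröcker & tom Dieck, 1985, Section III.4).

The admissible transitions of a channel-type layer form a compact monoid, because both the channels and the affine self-maps of $K$ form compact sets.

**Lemma 3 (Hidden rotations).** *Let $\mathcal F$ be this monoid, and let $D_0,D_1$ and $E_\theta$, for $\theta\in\mathbb T$, belong to $\mathcal F$. Suppose that a compact semigroup $\mathcal S\subset\mathcal F\times\mathbb T$ contains $(D_jE_\theta,\theta^j)$ for all $\theta$ and $j\in\{0,1\}$. Then $\mathcal S\supset\{e\}\times\mathbb T$ for some $e\in\mathcal F$.*

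*Proof.* Choose an idempotent $\bar e=(e,1)$ for which $H=\bar e\mathcal S\bar e$ is a compact group. The set $\{\theta:(e,\theta)\in H\}$ is a closed subgroup of $\mathbb T$. Suppose that it is proper, and hence of finite order $q$.

Let $G$ be the projection of $H$ to $\mathcal F$. The formula $\chi(h)=\theta^q$ for $(h,\theta)\in H$ defines a character of $G$. It is continuous because its graph is compact. It satisfies

$$\chi(eD_jE_\theta e)=\theta^{jq}. \tag{8}$$

The linear parts of elements of $G$ act on the range $W$ of the linear part of $e$. This representation is faithful. Indeed, if $h$ acts trivially on $W$, then $h=he$ has the same linear part as $e$, so $h=e+v$ for a constant $v$. From $eh=h$ we get $h^r=e+rv$ for all $r\ge1$, and boundedness forces $v=0$.

The nontrivial character $\chi$ therefore occurs in $W_{\mathbb C}^{\otimes p}$ for some $p\ge1$. The complex-linear extension of $\iota$ is injective because $\iota$ takes Hermitian values. Let $X$ be the image under $\iota^{\otimes p}$ of a $\chi$-eigenvector, scaled so that $\|X\|_1=1$. Choose a unitary $U$ with $\operatorname{Tr}(UX)=1$.

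Let channels $\Phi_\theta$ and $\Psi_j$ implement the linear parts of $E_\theta$ and $eD_j$. Put

$$X_\theta=\Phi_\theta^{\otimes p}[X],\qquad C_j=(\Psi_j^{\otimes p})^*[U].$$

Then $\|X_\theta\|_1\le1$ and $\|C_j\|\le1$, and (8) gives $\operatorname{Tr}(C_jX_\theta)=\theta^{jq}$.

Take a singular value decomposition $X_\theta=\sum_i\lambda_i|\phi_i\rangle\langle\psi_i|$ with all $\lambda_i>0$. Since $\sum_i\lambda_i\le1$ and $\sum_i\lambda_i\langle\psi_i,C_j\phi_i\rangle=\theta^{jq}$, we must have $C_j\phi_1=\theta^{jq}\psi_1$. In particular $C_0\phi_1=\psi_1$, and so $C_0^\dagger\psi_1=\phi_1$. Therefore

$$C_0^\dagger C_1\phi_1=\theta^q\phi_1 .$$

The fixed matrix $C_0^\dagger C_1$ has every point of $\mathbb T$ as an eigenvalue, a contradiction. □

*Proof of the lower bound.* Consider a stack with $L<m$ layers and state sets $K_1,\dots,K_L$. Put $Z_\ell=K_1\times\dots\times K_\ell$, with $Z_0$ a single point. Use the finite alphabet in the theorem.

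**Limits of programs.** Each program, including the empty one, determines a self-map of $Z_L$ and a linear map on the variables. Let $\mathcal W$ be the closure of these pairs under pointwise convergence. It is compact.

It is also a monoid. Composition on the left by a program is continuous, so $w\mathcal W\subset\mathcal W$ for every program $w$. Composition on the right by any fixed $p$ is continuous, so $\mathcal Wp\subset\mathcal W$ for every $p\in\mathcal W$.

Every $p\in\mathcal W$ acts on each $Z_\ell$. Over a point $z\in Z_\ell$ with $\ell<L$, it acts on $K_{\ell+1}$ by an admissible transition $p|_z$. These properties hold for programs and pass to limits. For fixed $z$, both $pz$ and $p|_z$ are continuous in $p$, and

$$(p'p)|_z=p'|_{pz}\;p|_z .$$

Say that $p$ has *type $(a,\theta)$* if it replaces $x^a$ by $\theta x^a$ and leaves every $x^j$ with $j>a$ unchanged. It may change the variables of smaller index. For fixed $a$ this is a closed condition on $(p,\theta)$, and the phases multiply under composition.

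**Claim.** *For $0\le\ell\le L$ and $z\in Z_\ell$, there are $p_\theta\in\mathcal W$ of type $(\ell+1,\theta)$, one for each $\theta\in\mathbb T$, such that $p_\theta z$ does not depend on $\theta$.*

For $\ell=0$, take limit points of powers of the irrational rotation. Assume the claim for some $\ell<L$. Put $a=\ell+2$, and fix $(z_*,\xi)\in Z_\ell\times K_{\ell+1}$.

Let $\mathcal N$ be the compact monoid of elements of type $(a,1)$. Its orbits in $Z_\ell$ are compact, and $z'\in\mathcal Nz$ implies $\mathcal Nz'\subset\mathcal Nz$. By compactness and Zorn's lemma, there is $r\in\mathcal N$ such that $z=rz_*$ has a minimal orbit. Every point of $\mathcal Nz$ can then be returned to $z$ by an element of $\mathcal N$.

Let $u$ be the token $x^{a-1}\leftarrow x^a$. Apply the induction hypothesis at $uz$, and put $\alpha_\theta=p_\theta u$. This element sets $x^{a-1}$ to $\theta x^a$ and leaves the variables of index at least $a$ unchanged. The point $z'=\alpha_\theta z$ does not depend on $\theta$.

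Let $\beta_0$ be the identity, and let $\beta_1$ be the token $x^a\leftarrow x^{a-1}$. Then $\beta_j\alpha_\theta$ has type $(a,\theta^j)$. In particular $\beta_jz'=\beta_j\alpha_1z$ lies in $\mathcal Nz$. Choose $r_j\in\mathcal N$ with $r_j\beta_jz'=z$, and define

$$E_\theta=\alpha_\theta|_z,\qquad D_j=(r_j\beta_j)|_{z'} .$$

The set

$$\mathcal S=\{(p|_z,\theta):\ p\in\mathcal W,\ pz=z,\ p\text{ has type }(a,\theta)\}$$

is a compact semigroup. It contains every $(D_jE_\theta,\theta^j)$, as witnessed by $p=r_j\beta_j\alpha_\theta$.

Lemma 3 gives a transition $e$ and elements $p'_\theta$ of type $(a,\theta)$ with $p'_\theta z=z$ and $p'_\theta|_z=e$. Each $p'_\theta r$ has type $(a,\theta)$ and sends $(z_*,\xi)$ to the same point $\big(z,\,e(r|_{z_*}\xi)\big)$. This proves the claim.

Apply the claim with $\ell=L$ at the initial state, and follow $p_\theta$ by the token $x^1\leftarrow x^{L+1}$. The final token and network state do not depend on $\theta$, while the target is $\theta e_1$. For one of $\theta=\pm1$ the error is at least one. The error after this final token is a continuous function of $p\in\mathcal W$, and programs are dense in $\mathcal W$. Its supremum over programs is therefore at least one. □

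### A.5 Proof of Theorem 3: Upper Bound

*Proof.* A *cell* stores $g\in SO(k)$ as the pure state

$$\big(|0\rangle+k^{-1/2}\operatorname{vec}(g)\big)/\sqrt2\in\mathbb C^{1+k^2}.$$

The value $g$ is a linear function of the density matrix, so selectors of higher layers can read it. Left multiplication by a known rotation is unitary, and loading a known rotation is a reset channel.

**The tree.** Maintain a rooted tree whose $m$ leaves are the variables. The root has one child, and every other internal vertex has two. Each edge owns a cell in some layer. The value of a variable is obtained by applying to $e_1$, in order, the rotations on its path from the root.

Let $\lambda(e)$ be the layer of the cell of edge $e$, and let $\delta(e)\le m-1$ count the branching vertices above $e$. We maintain

$$\lambda(e)\le m-\delta(e). \tag{9}$$

Initially take any such tree, with all its cells in layer one. All cells, used or not, start at $I$.

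**Updates.** A token $(i,i,g)$ multiplies the cell above leaf $i$ by $g$ on the left.

For a token $(i,j,g)$ with $i\ne j$, first delete leaf $i$ and its edge. Its former parent now has an incoming edge $p$ and one outgoing edge $c$, with values $g_p$ and $g_c$. Fuse them into one edge with value $g_cg_p$:

- If $\lambda(c)<\lambda(p)$, multiply the cell of $p$ by $g_c$.
- Otherwise, load $g_cg_p$ into an unused cell of layer $\lambda(c)+1$.

In both cases the selector reads only lower layers. Since $\delta(c)=\delta(p)+1$, the fused edge satisfies (9). No other value of $\delta$ increases.

Next attach two edges below leaf $j$, leading to the new leaves $j$ and $i$. Load their values $I$ and $g$ into unused cells of layer one. The tree again has $m$ leaves, so (9) holds, and it represents the updated variables.

**Realization by channels.** By (9), only $m$ layers are used. The tree has $2m-1$ edges and each step loads at most three cells, so $2m+2$ cells per layer suffice. Load only cells that were unused before the step. Every cell read for a fusion is then unchanged during that step, so selectors may use either previous or current lower states.

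The tree shape and cell allocation form a finite automaton driven by $(i,j)$. Let each layer be one head consisting of a classical copy of this automaton together with that layer's cells. The update above is a classically controlled channel.

This channel depends continuously on the lower states on the closed set where all cell values lie in $SO(k)$. Extend it to all states by Tietze's theorem, followed by nearest-point projection onto the convex set of channels. The readout multiplies the cell values along the path to leaf $1$, weighted by the population of each automaton state. It is a polynomial in the layer states and returns $x^1$ exactly. □

## B RELATED WORK

**Limits of linear recurrences.** Chung et al. (2026) show that affine trackers cannot correct drift along the directions that separate their states. Siems et al. (2026) exhibit norm decay in natural linear representations of belief updates. Both compare linear recurrences with nonlinear ones. Our separation lies within the class of stable linear recurrences and holds in exact arithmetic.

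**Quantum realization.** Monràs & Winter (2016) characterize processes with a finite quantum realization through semidefinite-representable cones. Fanizza et al. (2022) exclude such realizations by forcing the cone to be non-semialgebraic. Our recurrences are input-driven, and their state set is a product of Euclidean balls, which is semidefinite-representable. The obstruction lies in the transitions and persists at constant error.

**Cloning and programming.** The impossibility of copying continuous reference information underlies the no-broadcasting theorems of Lostaglio & Müller (2019) and Marvian & Spekkens (2019). The last step of Lemma 3 is a version of the no-programming argument of Nielsen & Chuang (1997). Yang et al. (2020) obtain the exponent one half per real parameter for programming unitary gates, and Theorem 2 has the same form with $1/\tau$ in the role of the error. The dimension count that ends Lemma 2 is the one used by Nayak (1999).

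**Proof tools.** The monoid $\mathcal W$ is an enveloping semigroup in the sense of Ellis (1969). Representing copied variables by a tree of shared pieces is a familiar device for streaming transducers (Alur & Černý, 2010). Appendix A.5 adds the assignment of those pieces to layers.
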